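\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[tbtags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage[noend]{algorithm2e}
\usepackage[numbers, compress]{natbib}

\newtheorem{theorem}{Theorem}

\begin{document}
\begin{center}
{\Large A Short Proof of the Regret Bound for Aggregating Experts' Predictions with Unbounded Quadratic Loss}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\small
We study prediction with expert advice in a real Hilbert space $\mathbb{H}$. In round $t=1,\dots,T$ a player sees the predictions $\gamma_t^1,\dots,\gamma_t^N\in\mathbb{H}$ of $N$ experts, chooses a prediction $\overline{\gamma}_t\in\mathbb{H}$, and then learns the outcome $\omega_t\in\mathbb{H}$. The round costs the player $h_t=\|\overline{\gamma}_t-\omega_t\|^2$ and costs the $n$-th expert $l_t^n=\|\gamma_t^n-\omega_t\|^2$. With $L_t^n=\sum_{s=1}^{t}l_s^n$, the player's regret is $R_T=\sum_{t=1}^{T}h_t-\min_n L_T^n$. The setting covers both online regression ($\mathbb{H}=\mathbb{R}$) and forecasting of square-integrable densities ($\mathbb{H}=\mathcal{L}^2(\mathbb{R}^D)$).

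When the largest loss $M=\max_{t,n}l_t^n$ is known in advance, exponential weighting has regret $O(M\ln N)$, because the quadratic loss is exponentially concave on bounded sets \cite[Section 3.3]{cbl}. Korotin, V'yugin and Burnaev \cite{kvb} showed that Algorithm~\ref{alg} below attains $R_T\leq 4(2\ln N+1)M$ without knowing $M$. Their proof, the only one we know of, projects each outcome onto an intersection of $N$ balls and compares the mix losses of the true and projected outcomes. It then bounds the cost of the projection by a case analysis, and sums the mix losses by means of \cite[Lemma 2]{rooij}. Other algorithms adapt to an unknown range of the outcomes by clipping the predictions \cite{gerchinovitz,mayo}.

In this note, we prove the same bound, for the same algorithm and with the same constant, by one induction that needs no projections, mix losses or outside lemmas. The idea is to analyze each round at the learning rate of the \emph{next} round. That rate is chosen after the outcome is seen, so it is always small enough for exponential concavity. The mismatch of rates turns out to be harmless: the new value of the usual potential is at most a convex combination of the old value and the constant $N\sqrt{e}$.

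The ingredients have precedents. Induction on this kind of potential with a decreasing learning rate is used for bounded losses by Chernov and Zhdanov \cite{cz}; see also \cite{chernov}. Gaillard, Stoltz and van Erven \cite{gaillard} change the rate term by term at an additive cost, as we do. The ratio of consecutive scales, $\alpha$ below, is the factor in Cutkosky's clipping trick \cite{cutkosky}, which is applied to experts in \cite{mhammedi}. In that trick the algorithm is fed rescaled losses, whereas here the ratio appears only in the analysis.

\begin{algorithm}[!htb]
$B_0^{\dagger}\leftarrow 0$\;
\For{$t=1,\dots,T$}{
  Receive $\gamma_t^1,\dots,\gamma_t^N$\;
  $B_t\leftarrow\max\big(B_{t-1}^{\dagger},\,\max_{n,n'}\|\gamma_t^n-\gamma_t^{n'}\|\big)$; $\eta_t\leftarrow 1/(2B_t^2)$\;
  $w_t^n\leftarrow\exp(-\eta_tL_{t-1}^n)\big/\sum_{n'}\exp(-\eta_tL_{t-1}^{n'})$ for all $n$\;
  Predict $\overline{\gamma}_t\leftarrow\sum_n w_t^n\gamma_t^n$ and receive $\omega_t$\;
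  $B_t^{\dagger}\leftarrow\max_n\sqrt{2l_t^n}$ if $\max_n\sqrt{l_t^n}>B_t$, and $B_t^{\dagger}\leftarrow B_t$ otherwise\;
}
\caption{the strategy of Korotin, V'yugin and Burnaev \cite{kvb}.}
\label{alg}
\end{algorithm}

The algorithm is exponential weighting tuned to a running estimate $B_t$ of the size of the errors. If $B_t=0$, then nobody has suffered any loss before round $t$. In that case we read $1/0=\infty$ and $\infty\cdot 0=0$, so that the weights are uniform. This convention does not affect the prediction, since all the experts agree in such a round.

\begin{theorem}[\cite{kvb}]
For any predictions and outcomes, Algorithm~\ref{alg} guarantees
\[
R_T\leq(2\ln N+1)(B_T^{\dagger})^2\leq 4(2\ln N+1)\max_{t,n}l_t^n.
\]
\end{theorem}

\begin{proof}
Put $B_{T+1}=B_T^{\dagger}$ and $\eta_{T+1}=1/(2B_{T+1}^2)$. The update rules give
\begin{equation}\label{scale}
B_t\leq B_{t+1}\qquad\text{and}\qquad\|\gamma_t^n-\omega_t\|\leq B_{t+1}\qquad\text{for all $t\leq T$ and all $n$.}
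\end{equation}
Let $r_t^n=h_t-l_t^n$, $R_t^n=\sum_{s=1}^{t}r_s^n$ and $\Phi_t=\sum_n\exp(\eta_tR_{t-1}^n)$. The $n$-th term of $\Phi_t$ is proportional to $\exp(-\eta_tL_{t-1}^n)$, so it equals $\Phi_tw_t^n$. We show by induction that $\Phi_t\leq N\sqrt{e}$, starting from $\Phi_1=N$.

Fix a round $t$ and write $\eta=\eta_{t+1}$. We may assume $B_{t+1}>0$, as otherwise $\Phi_{t+1}=N$. The function $g(x)=\exp(-\eta\|x\|^2)$ is concave on the ball $\|x\|^2\leq B_{t+1}^2=1/(2\eta)$: its second derivative in a direction $v$ is $2\eta g(x)\big(2\eta\langle x,v\rangle^2-\|v\|^2\big)$, which is non-positive there by the Cauchy--Schwarz inequality. By \eqref{scale}, this ball contains the points $\gamma_t^n-\omega_t$, and hence their weighted mean $\overline{\gamma}_t-\omega_t$. Thus $h_t\leq 1/(2\eta)$ and, by Jensen's inequality, $\sum_nw_t^ne^{-\eta l_t^n}\leq e^{-\eta h_t}$. Consequently,
\begin{equation}\label{round}
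e^{\eta r_t^n}\leq\sqrt{e}\qquad\text{and}\qquad\sum_nw_t^ne^{\eta r_t^n}\leq 1.
\end{equation}

Let $\alpha=\eta/\eta_t\in[0,1]$. By convexity, $e^{\alpha z}\leq\alpha e^z+1-\alpha$ for all real $z$. Taking $z=\eta_tR_{t-1}^n$ and then using \eqref{round}, we get
\[
\Phi_{t+1}=\sum_ne^{\eta R_{t-1}^n}e^{\eta r_t^n}
\leq\sum_n\big(\alpha\Phi_tw_t^n+1-\alpha\big)e^{\eta r_t^n}
\leq\alpha\Phi_t+(1-\alpha)N\sqrt{e},
\]
which completes the induction.

Since $R_T=\max_nR_T^n$, we have $\exp(\eta_{T+1}R_T)\leq\Phi_{T+1}\leq N\sqrt{e}$, and so $R_T\leq(2\ln N+1)B_{T+1}^2$. Finally, $B_{T+1}$ is one of the numbers $\sqrt{2l_t^n}$ or one of the distances $\|\gamma_t^n-\gamma_t^{n'}\|\leq\sqrt{l_t^n}+\sqrt{l_t^{n'}}$. Hence $B_{T+1}^2\leq 4M$.
\end{proof}

The bound $R_T\leq(2\ln N+1)B_{T+1}^2$ uses nothing about the numbers $B_t$ except \eqref{scale}. It therefore also holds for the plainer rule $B_1=0$, $B_{t+1}^2=\max_{s\leq t,\,n}l_s^n$, for which it gives the four times smaller guarantee $R_T\leq(2\ln N+1)M$.

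\end{document}
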